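# SHARP ACCURACY LIMITS ON GLOBAL PARAMETER RECOVERY FOR LORA AND ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a rank-$r$ LoRA update in dimension $d$, up to its gauge symmetry, is known to require at least $r(d-r)/4+r/2$ continuous candidate rules when $d,r$ are even and the Frobenius error is below $1$. We determine the list size at every accuracy. For all parities, all $r\le d/2$, and all $1\le\epsilon\le\sqrt{2r}$, it is $\Theta(rd/\epsilon^4)$, while two candidates suffice beyond $\sqrt{2r}$. When $r$ and $k=\lceil\epsilon^2/2\rceil$ are even, the answer is $r(d-r)/k^2+O(r/k)$. We also show that the known bound holds up to error $2$ and in general no further. At $d=4096$ and $r=64$, recovery with 50% relative error takes between $4033$ and $4097$ candidates. For attention with $h$ heads, the known bound applies only below an error of order $h^{-1/2}$. We prove the lower bound $\Omega(hrd/\epsilon^4)$ for errors from $1$ up to order $\sqrt{hr}$, and the asymptotic formula $16h^2r(d-r)/\epsilon^4$ for $h^2\ll\epsilon^2\ll hr$. The lower bounds hold for every continuous observation model, and the upper bounds hold for every identifiable one.

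## 1 INTRODUCTION

A Low-Rank Adaptation (LoRA) update is a product $BA$, and changing the basis of the inner space does not change the product. After this symmetry is removed and the singular values are normalized, the targets form the compact manifold

$$X_r=\{UV^\top: U,V\in\mathbb R^{d\times r},\ U^\top U=V^\top V=I_r\}.$$

A Multi-Head Attention (MHA) layer is described in the same way by an unordered collection of $h$ points of $X_r\times X_r$.

Anonymous (2026) asked how many continuous rules, each mapping a population distribution to a parameter, are needed if every target must be within $\epsilon$ of some output. For even $d$ and $r$, that paper proves

$$L\ge\frac{r(d-r)}4+\frac r2\quad\text{(LoRA)},\qquad L\ge\frac{hr(d-r)}2+(h+1)\Big(\frac r2-1\Big)+1\quad\text{(MHA)}.\tag{1}$$

Both bounds need $\epsilon$ to be so small that $\epsilon$-close maps are homotopic. For LoRA the stated range is $\epsilon<1$, a relative error of $r^{-1/2}$. For MHA the range is not explicit, and it shrinks with $h$ (Proposition 6.1). Coarser accuracy is left there as a possible way around the obstruction. We determine how much it helps.

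**How accuracy controls the list size.** A candidate with squared error below $2k$ need not be homotopic to the target. However, it misses fewer than $k$ directions of the target's column space. Missing $k$ directions is a condition of codimension $k^2$ on a Grassmannian of dimension $r(d-r)$. This suggests that about $r(d-r)/k^2$ rules can be made to fail together, and no more. We prove both halves of this statement.

### 1.1 Main results and contributions

Let $\mathcal L$ be the optimal list size (Definition 3.2), and let $k=\lceil\epsilon^2/2\rceil$.

**LoRA.** Theorem 5.3 gives $\mathcal L=\Theta(rd/k^2)$, with absolute constants, whenever $k\le r\le d/2$. For even $r$ and $k$, it gives

$$\frac{r(d-r)}{k^2}-\frac rk<\mathcal L\le\frac{r(d-r)}{k^2}+\frac{10r}k+1.$$

Theorem 5.5 extends the LoRA bound in (1), with its additive term, to the optimal range $\epsilon\le2$. For $d=4096$ and $r=64$, where every target has norm $8$, the results are as follows.

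| $\epsilon$ | $2$ | $\sqrt8$ | $4$ | $8$ | $\sqrt{128}$ |
|---|---|---|---|---|---|
| lower bound | 64544 | 16129 | 4033 | 253 | 64 |
| upper bound | 64769 | 16257 | 4097 | 269 | 72 |

**Multi-head attention.** Assume $hr\le d$, as in the standard architecture. Theorem 6.3 and Corollary 6.4 show that $\Omega(hrd)$ candidates are needed at every fixed error, uniformly in $h$. For even $d,r$ with $r\ge4h$, the main term $hr(d-r)/2$ of (1) persists up to $\epsilon=2$. For $h^2\ll\epsilon^2\ll hr$, we obtain

$$\mathcal L=(16+o(1))\frac{h^2r(d-r)}{\epsilon^4}.$$

We do not enlarge the numbers in (1) at the small errors where they were proved. The improvement is in the range of errors and parities, and in the matching upper bounds. Section 7 lists the remaining gaps.

## 2 Brief Related Work and Comparisons

**Category and cup-length.** The recovery model, the parameter spaces, and the observation that each rule gives a null-homotopic map are due to Anonymous (2026). Counting continuous branches by cup products goes back to Smale (1987). At small error the problem is one of Lusternik-Schnirelmann category. For small ranks, mod 2 products on Grassmannians then give more than (1) (Stong, 1982; Pavešić, 2020). Our upper bound shows that any excess over $r(d-r)/4+O(r)$ disappears once $\epsilon>\sqrt2$.

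**Degeneracy loci.** The Pontryagin determinant of a real corank locus is classical (Ronga, 1971). Ideals of classes supported on degeneracy loci were studied by Pragacz (1988). Theorem 4.1(i) belongs to this theory. We prove the form we need by the stratification method of Atiyah & Bott (1983) and Fehér & Rimányi (2000; 2002).

**Rank condensers and gradient flows.** A family of linear maps, one of which nearly preserves the dimension of any given subspace, is a lossy rank condenser (Forbes & Guruswami, 2014). Related geometric bounds appear in Guo (2021) and Brakensiek et al. (2025). Our construction starts from a generic family of this kind and turns rank information into metric accuracy by a gradient flow. Such flows and their critical sets were studied by Frankel (1965), Dynnikov & Veselov (1997), and Macías-Virgós & Pereira-Sáez (2013).

## 3 Learning and Topological Preliminaries

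Let $(X,d_X)$ be a compact connected metric space that is a Euclidean neighborhood retract, as both of our parameter spaces are. Let $\mathcal P(\mathcal Z)$ be the space of Borel probability measures on a separable metric space $\mathcal Z$, with the weak topology. It is convex and metrizable.

**Definition 3.1.** Fix a continuous population map $G:X\to\mathcal P(\mathcal Z)$. Continuous rules $A_1,\dots,A_L:\mathcal P(\mathcal Z)\to X$ achieve *$\epsilon$-accurate recovery* if $\min_\ell d_X(A_\ell(G(w)),w)<\epsilon$ for all $w\in X$.

**Definition 3.2.** $\mathcal L(X,\epsilon)$ is the least number of null-homotopic maps $f_\ell:X\to X$ such that $\min_\ell d_X(f_\ell(w),w)<\epsilon$ for all $w\in X$.

The next lemma adapts Theorem 3.6 and Proposition C.1 of Anonymous (2026). All proofs are in Appendix A.

**Lemma 3.3.** *For every $G$, $\epsilon$-accurate recovery needs at least $\mathcal L(X,\epsilon)$ rules. If $G$ is injective, this many suffice.*

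For example, $G$ is injective on $X_r$ when one observes $(x,Wx)$ with $x$ standard Gaussian.

Cohomology is rational unless stated otherwise. We use the standard *product principle*: if classes $\alpha_i$ vanish on open sets $U_i$, then their product vanishes on $\bigcup_iU_i$.

**Lemma 3.4.** *Let $\iota:T\to X$ be continuous, and let $\theta$ be a cohomology class of $T$ over any field. Suppose that for every null-homotopic $g:T\to X$, the class $\theta$ vanishes on*

$$U_g=\{t:d_X(g(t),\iota(t))<\epsilon\}.$$

*Then $\theta^{\mathcal L(X,\epsilon)}=0$.*

## 4 Characteristic classes under bounded rank loss

For a real virtual bundle $V$ with Pontryagin classes $p_i(V)$, set

$$H_n(V)=\big(p_{a+b-1}(V)\big)_{1\le a,b\le n},\qquad\Delta_n(V)=\det H_n(V).$$

These determinants will serve as $\theta$. The first result makes them vanish on success domains.

**Theorem 4.1** (Bounded corank)**.** *Let $F,S$ be real vector bundles of equal rank over a manifold. Suppose some bundle map $F\to S$ has corank less than $2j$ everywhere.*

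(i) *Every $j\times j$ minor of every $H_n(S-F)$ vanishes. In particular, $\Delta_j(S-F)=0$.*

(ii) *If every product of $h$ positive-degree Pontryagin classes of $F$ vanishes, then $\Delta_{j+h-1}(S)=0$.*

The second result shows that their high powers survive globally.

**Lemma 4.2.** *Let $\mathbf S$ be the sum of the tautological bundles on $\prod_i\mathrm{Gr}(r_i,r_i+m_i)$. Put $R=\sum_i\lfloor r_i/2\rfloor$ and $m_*=\min_im_i$, and let $1\le j\le R$. Then*

$$\Delta_j(\mathbf S)^L\ne0\qquad\text{for every integer }0\le L\le\frac Rj\Big\lfloor\frac{m_*}{2j}\Big\rfloor.$$

## 5 The LoRA Parameter Space and Matching Bounds

Give $X_r$ the Frobenius metric, and assume $1\le r<d$. From now on,

$$m=d-r,\qquad\bar r=\lfloor r/2\rfloor,\qquad D=rm,\qquad E=\Big\lfloor\frac{\dim X_r}m\Big\rfloor,\qquad k=\Big\lceil\frac{\epsilon^2}2\Big\rceil.$$

Here $\dim X_r=2D+r(r-1)/2$, so $E\le5r/2$ when $r\le d/2$. We write $\Pi_S\in X_r$ for the orthogonal projector onto an $r$-plane $S$.

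**Lemma 5.1.** *For $W,W'\in X_r$, the orthogonal projection $\operatorname{im}W'\to\operatorname{im}W$ has corank at most $\frac12\|W-W'\|^2$.*

This lemma connects accuracy to Theorem 4.1. The upper bounds come from the following construction.

**Proposition 5.2.** *For every $L\ge1$ and $\delta>0$, there are null-homotopic maps $f_1,\dots,f_L:X_r\to X_r$ with the following property. For each $W$ there are integers $a_\ell,b_\ell\ge0$ such that*

$$\sum_\ell a_\ell^2\le D,\qquad\sum_\ell b_\ell\le E,\qquad\tfrac12\|f_\ell(W)-W\|^2<a_\ell+2b_\ell+\delta\quad\text{for all }\ell.$$

**Theorem 5.3** (LoRA recovery at every accuracy)**.**

(i) *Let $\epsilon\le\sqrt{2r}$ and $j=\lceil k/2\rceil$. Then $\mathcal L(X_r,\epsilon)>m/r$. If $j\le\bar r$, then also*

$$\mathcal L(X_r,\epsilon)>\frac{\bar r}j\Big\lfloor\frac m{2j}\Big\rfloor.$$

(ii) *For every $\epsilon>0$,*

$$\mathcal L(X_r,\epsilon)\le\frac D{k^2}+\frac{4E}k+1.$$

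*If $\epsilon>\sqrt{2r}$, then $\mathcal L(X_r,\epsilon)\le2$.*

**Corollary 5.4.** *Let $r\le d/2$ and $\epsilon\le\sqrt{2r}$. Then $D/(12k^2)\le\mathcal L(X_r,\epsilon)\le12D/k^2$. If $\epsilon\to\infty$ and $\epsilon^2/d\to0$, then $\mathcal L(X_r,\epsilon)=(4+o(1))D/\epsilon^4$.*

We can also locate the exact point at which the LoRA bound in (1) stops being true.

**Theorem 5.5** (Sharp threshold)**.** *For even $d,r$ and every $\epsilon\le2$, we have $\mathcal L(X_r,\epsilon)\ge D/4+r/2$. If $m\ge\max(r,28)$, this inequality fails for every $\epsilon>2$.*

## 6 The MHA Parameter Space and Bounds

### 6.1 The quotient and its homotopy radius

A head is a point of $Y=X_r\times X_r$, which we view as a block-diagonal partial isometry of rank $2r$. The layer space is the symmetric product $X_{\mathrm{MHA}}=\mathrm{SP}^hY=Y^h/\mathfrak S_h$, with metric

$$d_X([y],[z])^2=\min_{\pi\in\mathfrak S_h}\sum_i\|y_i-z_{\pi(i)}\|^2.$$

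The induced geodesic distance is at least as large, so our lower bounds hold for it too.

A *uniform homotopy radius* is a number $\rho$ such that any two maps into the space at pointwise distance below $\rho$ are homotopic. The MHA bound in (1) assumes that $\epsilon$ is below such a radius.

**Proposition 6.1.** *In either metric, every uniform homotopy radius of $X_{\mathrm{MHA}}$ is at most $\pi/\sqrt{2h}$.*

### 6.2 Bounds for MHA

A null-homotopic map into a symmetric product can have an individual head that is not null-homotopic. The following weaker statement is enough for Theorem 4.1(ii).

**Lemma 6.2.** *Let $z:U\to Y$ and $g':U\to\mathrm{SP}^{h-1}Y$ be continuous. Suppose their union $z+g':U\to\mathrm{SP}^hY$ is null-homotopic. Then $z^*$ kills every product of $h$ classes of positive even degree.*

**Theorem 6.3** (MHA recovery bounds)**.** *Let $h,r\ge2$ and $hr\le d$, and write $\mathcal L=\mathcal L(X_{\mathrm{MHA}},\epsilon)$. Then*

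$$\mathcal L\le1+\min\Big\{\frac{2h(D+2E)}k,\ \frac{4h^2D}{k^2}+\frac{8hE}k\Big\}.$$

*The following lower bounds hold, with $j$ a positive integer.*

(a) *If $d,r$ are even, $r\ge4h$, and $\epsilon\le2$, then $\mathcal L>hD/2$.*

(b) *If $2\epsilon^2\le j\le h\bar r$, then $\mathcal L>\frac{h\bar r}j\lfloor\frac m{2j}\rfloor$.*

(c) *If $\epsilon^2\le8hj$ and $j\le\bar r$, then $\mathcal L>\frac{\bar r}{hj}\lfloor\frac m{2j}\rfloor$.*

(d) *If $\epsilon^2\le8hj$ and $n:=j+h-1\le\bar r-12j$, then $\mathcal L>\frac{\bar r-12j}n\lfloor\frac{m-h}{2n}\rfloor$.*

**Corollary 6.4.** *Under the same assumptions, $\mathcal L\ge hD/(108\epsilon^4)$ for $1\le\epsilon^2\le8h\bar r$. If $\epsilon^2/h^2\to\infty$ and $\epsilon^2/(hr)\to0$, then $\mathcal L=(16+o(1))h^2D/\epsilon^4$.*

For even $r$, the first range ends at $\epsilon^2=4hr$. Beyond that point, the two constant candidates $[y,\dots,y]$ and $[-y,\dots,-y]$ suffice.

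As an example, take $d=768$, $r=64$, and $h=12$. Bound (1) gives $270740$ on a range of errors that ends below $0.65$. Part (a) gives $270337$ for all $\epsilon\le2$.

## 7 Conclusion

For LoRA, relaxing the accuracy reduces the list size by the fourth power of the tolerance. At least $\lfloor d/r\rfloor$ candidates are needed even to guarantee positive correlation with the target.

Three gaps remain.

- For odd $k$, the leading constants in the LoRA bounds differ by a factor $(1+1/k)^2$. Odd $r$ costs a further factor $r/(r-1)$.
- For MHA, outside the asymptotic range of Corollary 6.4, the bounds may differ by a factor $O(\min(k,h))$.
- We have not carried the additive MHA term of (1) to larger errors.

The upper bounds are existence results for identifiable models and do not address runtime or sample size.

## A Proofs

### A.1 The reduction

**Proof of Lemma 3.3.** Each $A_\ell\circ G$ factors through a convex space, so it is null-homotopic.

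Conversely, an injective $G$ embeds $X$ as a closed subset of $\mathcal P(\mathcal Z)$. By Borsuk's homotopy extension theorem, a null-homotopic map from a closed subset of a metrizable space to an absolute neighborhood retract extends to the whole space. Apply this to each $f_\ell\circ G^{-1}$. □

**Proof of Lemma 3.4.** For an optimal list, the open sets $U_{f_\ell\circ\iota}$ cover $T$. Apply the product principle. □

### A.2 Characteristic classes

**Proof of Theorem 4.1.** Let $N$ be the common rank. The group $\Gamma=O(N)\times O(N)$ acts on $N\times N$ matrices. Write $\mathcal O_c$ for the matrices of corank at most $c$, and $\Sigma_c$ for those of corank exactly $c$. The bundles and the bundle map are pulled back from the Borel construction of $\mathcal O_{2j-1}$. For (i), it therefore suffices to show that a given minor $\Theta$ vanishes in $H^*_\Gamma(\mathcal O_{2j-1})$.

**Step 1: Even strata.** On $\Sigma_c$ we have $S-F=A-B$, where the cokernel $A$ and kernel $B$ have rank $c$. If $c\le2j-2$, then $p_i(A)=p_i(B)=0$ for $i\ge j$. The Whitney formula gives

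$$\sum_{t=0}^{j-1}p_t(B)\,p_{i-t}(S-F)=0\qquad(i\ge j).$$

Thus every row of $H_n(S-F)$ is a combination of the first $j-1$ rows, and $\Theta|_{\Sigma_c}=0$.

**Step 2: Adding strata.** Polar decomposition retracts $\Sigma_c$ equivariantly onto $\Gamma/K$, where $K=O(N-c)\times O(c)\times O(c)$. The normal bundle of $\Sigma_c$ is $\operatorname{Hom}(B,A)$. Writing $\mathbb Q^w$ for its orientation system, we have the exact Gysin sequence

$$H^{*-c^2}(BK;\mathbb Q^w)\to H^*_\Gamma(\mathcal O_c)\to H^*_\Gamma(\mathcal O_{c-1}).$$

If $c$ is odd, then $O(c)=SO(c)\times\{\pm I\}$, and $-I$ acting on $B$ reverses the normal orientation. The left group is then zero.

If $c>0$ is even, the normal bundle is orientable. On a maximal torus its Euler class is $\pm\prod_{a,b\le c/2}(x_a^2-y_b^2)\ne0$. Since $H^*(BK)$ is a polynomial ring, multiplication by this class is injective. This multiplication is the left arrow followed by restriction to $\Sigma_c$. So a class vanishing on both $\mathcal O_{c-1}$ and $\Sigma_c$ vanishes on $\mathcal O_c$.

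Induction from $\mathcal O_0=\Sigma_0$ proves (i).

**Step 3: Part (ii).** Let $\mathfrak a$ be the ideal generated by the $p_i(F)$ with $i\ge1$, so that $\mathfrak a^h=0$. Put $n=j+h-1$. Since $p(S)=p(S-F)p(F)$, we have $H_n(S)=H_n(S-F)+Z$, where $Z$ has entries in $\mathfrak a$.

The determinant is a signed sum of products of an $s\times s$ minor of $H_n(S-F)$ and an $(n-s)\times(n-s)$ minor of $Z$. Either $s\ge j$ or $n-s\ge h$, so every term vanishes. □

**Proof of Lemma 4.2.** Put $q_i=\lfloor r_i/2\rfloor$ and $\mu=\lfloor m_*/2\rfloor$. Restrict to $\prod_i\mathrm{Gr}(2q_i,2q_i+2\mu)$, adding a fixed line when $r_i$ is odd.

The ring $H^*(\mathrm{Gr}(2q,2q+2\mu))$ is isomorphic to that of the complex Grassmannian $\mathrm{Gr}_{\mathbb C}(q,q+\mu)$, with Pontryagin classes corresponding to Chern classes (He, 2017, Corollary 5.26). It is thus the ring of symmetric polynomials in $q$ variables, with $p_i=e_i$, modulo the span of the Schur polynomials $s_\lambda$ with $\lambda_1>\mu$. By the dual Jacobi-Trudi identity, $\Delta_j(\mathbf S)=\pm s_{(j^j)}$ in all $R$ variables.

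Build a partition with at most $R$ rows by visiting rows $1,\dots,R$ cyclically, adding $j$ boxes at each visit. Any $j$ consecutive visits add $j$ boxes to each of $j$ distinct rows. Filling these rows, from top to bottom, with $1,\dots,j$ gives a Littlewood-Richardson tableau of content $(j^j)$.

Hence the partition $\lambda$ reached after $jL$ visits has positive coefficient in $s_{(j^j)}^L$. Its first row has length $j\lceil jL/R\rceil\le j\lfloor\mu/j\rfloor\le\mu$.

Now expand $s_{(j^j)}^L$ in products of Schur polynomials in the separate groups of variables. All coefficients are nonnegative. The leading term of $s_\lambda$ is the product obtained by cutting $\lambda$ into consecutive groups of $q_i$ rows. This product is a basis element of the cohomology, so the power is nonzero. □

### A.3 LoRA

**Proof of Lemma 5.1.** The projection has the same rank as $W^\top W'$, whose operator norm is at most $1$. That rank is therefore at least $\operatorname{tr}(W^\top W')=r-\frac12\|W-W'\|^2$. □

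**Proof of Proposition 5.2.** We construct the two factors of $f_\ell$ in turn. Write $\|\cdot\|_*$ for the nuclear norm and $V_r(\mathbb R^d)$ for the manifold of orthonormal frames.

**Step 1: The left factor.** For a fixed $r$-plane $S$, the matrices $U\in\mathbb R^{d\times r}$ with $\dim\ker(\Pi_SU)\ge a$ have codimension $a^2$. The Grassmannian has dimension $D$. By a semialgebraic dimension count, a generic tuple $U_1,\dots,U_L$ satisfies

$$\sum_\ell\big(\dim\ker\Pi_SU_\ell\big)^2\le D\qquad\text{for all }S.$$

We may take each $U_\ell$ orthonormal.

Let $U_{\ell,t}(S)$ be the polar factor of $(I+t\Pi_S)U_\ell$, for $t\ge0$. A singular value $\sigma$ of $\Pi_SU_\ell$ gives the singular value

$$\frac{(1+t)\sigma}{\sqrt{1-\sigma^2+(1+t)^2\sigma^2}}$$

of $\Pi_SU_{\ell,t}(S)$. This is nondecreasing in $t$, and tends to $1$ if $\sigma>0$.

Consider the set of $S$ for which some integers $a_\ell\ge0$ satisfy

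$$\sum_\ell a_\ell^2\le D,\qquad\|\Pi_SU_{\ell,t}(S)\|_*>r-a_\ell-\delta/2\quad\text{for all }\ell.\tag{2}$$

These sets are open, increase with $t$, and cover the Grassmannian. By compactness, one time $t_0$ works for all $S$.

Put $\widehat U_\ell(W)=U_{\ell,t_0}(\operatorname{im}W)$ and $M_\ell(W)=W^\top\widehat U_\ell(W)$. The matrix $M_\ell(W)$ has the same singular values as the matrix in (2).

**Step 2: A flow for the right factor.** Let $M\in\mathbb R^{d\times r}$ have operator norm at most $1$. Write its polar decomposition as $M=Q\Sigma$, where $Q$ is the partial isometry with $\ker Q=\ker M$. For $V\in V_r(\mathbb R^d)$, solve

$$\dot A=MB,\qquad\dot B=M^\top A,\qquad A(0)=V,\qquad B(0)=I.$$

The identity $A^\top A=B^\top B$ is preserved, and the stacked matrix $\binom AB$ keeps full column rank. Hence $B$ is invertible, and $V(t)=AB^{-1}$ is an orthonormal frame depending continuously on $(t,M)$. It satisfies $\dot V=M-VM^\top V$, so

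$$\tfrac{d}{dt}\langle V(t),M\rangle=\|M\|^2-\operatorname{tr}\big((M^\top V(t))^2\big)\ge0.$$

Let $K=\ker(I+Q^\top V)$ and $b=\dim K$. We claim that

$$\lim_{t\to\infty}\langle V(t),M\rangle\ge\|M\|_*-2b.\tag{3}$$

Put $C=Q^\top A$. Then $\dot B=\Sigma C$ and $\dot C=\Sigma B$, which gives $B\pm C=e^{\pm t\Sigma}(I\pm Q^\top V)$.

The matrix $R_t=\Sigma(I-Q^\top V(t))$ has trace $\|M\|_*-\langle V(t),M\rangle$ and operator norm at most $2$. The product $R_tB=\Sigma e^{-t\Sigma}(I-Q^\top V)$ has operator norm at most $1/t$. Since $\|Cx\|\le\|Ax\|=\|Bx\|$, we also have

$$2\|Bx\|\ge\|(B+C)x\|\ge\|(I+Q^\top V)x\|.$$

So $R_t$ has norm $O(1/t)$ on $B(K^\perp)$, a subspace of codimension $b$. Its trace is at most $2b+O(1/t)$, which proves (3).

**Step 3: Generic starting frames.** If $x\in K$, then $\|Vx+Qx\|^2=\|Qx\|^2-\|x\|^2\le0$. Thus $V=-Q$ on $K$.

For fixed $Q$, the frames agreeing with $-Q$ on some $b$-plane form a set of dimension at most $b(r-b)+\dim V_{r-b}(\mathbb R^{d-b})$. Its codimension is at least $bm+b(b-1)/2\ge bm$.

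The polar factor $Q_\ell(W)$ of $M_\ell(W)$ is a semialgebraic function of $W$. The dimension count does not require it to be continuous. Generic frames $V_1,\dots,V_L$ therefore satisfy

$$m\sum_\ell\dim\ker\big(I+Q_\ell(W)^\top V_\ell\big)\le\dim X_r\qquad\text{for all }W.$$

Run the flow from $V_\ell$ with $M=M_\ell(W)$. By (3), monotonicity, and the compactness argument of Step 1, there is a common finite time at which the resulting frames $\widehat V_\ell(W)$ have the following property. For each $W$, some integers $b_\ell\ge0$ satisfy

$$\sum_\ell b_\ell\le E,\qquad\langle\widehat V_\ell,M_\ell\rangle>\|M_\ell\|_*-2b_\ell-\delta/2\quad\text{for all }\ell.\tag{4}$$

Set $f_\ell=\widehat U_\ell\widehat V_\ell^\top$. Reducing both times to zero deforms $f_\ell$ to the constant $U_\ell V_\ell^\top$. Finally, $\frac12\|f_\ell(W)-W\|^2=r-\langle\widehat V_\ell,M_\ell\rangle$, so (2) and (4) give the error bound. □

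**Proof of Theorem 5.3.** (i) Apply Lemma 3.4 with $T=\mathrm{Gr}(r,d)$ and $\iota(S)=\Pi_S$. The column bundle $F$ of a null-homotopic map $g$ is trivial. On $U_g$, Lemma 5.1 shows that the projection $F\to S$ has corank less than $\epsilon^2/2\le2j$. By Theorem 4.1(i), $\Delta_j(S)$ vanishes there. Lemma 4.2 gives the displayed bound.

Since $\epsilon^2/2\le r$, the projection is also a nowhere-zero section of $\operatorname{Hom}(F,S)\cong S^{\oplus r}$ over $U_g$. So the mod 2 class $w_r(S)^r$ vanishes there. As $w_r(S)^m$ is the nonzero top class of the Grassmannian, $r\mathcal L>m$.

(ii) Apply Proposition 5.2 with $\delta=\epsilon^2/2-(k-1)>0$. If all $L$ maps fail at $W$, then $a_\ell+2b_\ell\ge k$ for every $\ell$. This implies $a_\ell^2\ge k^2-4kb_\ell$: square when $2b_\ell\le k$, and note that the right side is negative otherwise.

Summing gives $Lk^2\le D+4kE$, so any larger $L$ succeeds. For $\epsilon>\sqrt{2r}$, two opposite constant maps suffice. □

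**Proof of Corollary 5.4.** If $j\le\bar r$, use $\bar r\ge r/3$, $\lfloor m/2j\rfloor\ge m/4j$, and $j\le k$. Otherwise $k=r$, and $m/r=D/k^2$. For the upper bound, use $E\le5r/2$ and $k\le r\le m$.

In the stated limit, $k\to\infty$ and $k/m\to0$. Both bounds are then asymptotic to $D/k^2$. □

**Proof of Theorem 5.5.** We show that open balls of radius $2$ in $X_r$ are rationally acyclic when $r$ is even. By homogeneity, take the center to be $W=I_r\oplus0$. The ball is $\{\varphi>r-2\}$, where $\varphi(W')=\langle W',W\rangle$.

**Step 1: Critical points.** The space $X_r$ is an orbit of $O(d)\times O(d)$. So $W'$ is critical exactly when $W'W^\top$ and $W^\top W'$ are symmetric. This means $W'=A\oplus A'$, where $A$ is symmetric with eigenvalues in $\{0,\pm1\}$, and then $\varphi(W')=\operatorname{tr}A$.

Above level $r-2$, the critical set consists of the nondegenerate maximum $W$ and the manifold

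$$\mathcal C=\{(I_r-uu^\top)\oplus xy^\top:u\in S^{r-1},\ x,y\in S^{m-1}\}.$$

**Step 2: The Hessian.** We may assume $u=e_r$. Write the critical point as $UV^\top$, with $U=[e_1,\dots,e_{r-1},x]$ and $V=[e_1,\dots,e_{r-1},y]$. Use the chart

$$(U+\xi)(I+\xi^\top\xi)^{-1/2}\,e^\Omega\,(I+\zeta^\top\zeta)^{-1/2}(V+\zeta)^\top,$$

where $U^\top\xi=V^\top\zeta=0$ and $\Omega$ is skew. With subscripts denoting columns, the quadratic part of $\varphi$ is

$$-\frac12\sum_{a<r}\big(\|\Omega_a\|^2+\|\xi_a\|^2+\|\zeta_a\|^2\big)+\sum_{a\le r}\langle\xi_a,u\rangle\langle\zeta_a,u\rangle.$$

Its nullity is $(r-1)+2(m-1)=\dim\mathcal C$. It has exactly one positive direction, $\xi_r=\zeta_r=u$, which is the tangent vector $uy^\top+xu^\top$.

By Morse-Bott theory, the reduced cohomology of the ball is the cohomology of $\mathcal C$, shifted by one and twisted by this line bundle. That group embeds in the $(-1)$-eigenspace of $u\mapsto-u$ on $H^*(S^{r-1}\times S^{m-1}\times S^{m-1})$. For even $r$ this involution is homotopic to the identity, so the eigenspace is zero.

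**Step 3: Counting.** Let $\mathcal N=\{(W,W'):\|W-W'\|<2\}$. The first projection $\mathcal N\to X_r$ is a fiber bundle with acyclic fibers, so it induces an isomorphism on cohomology. Its diagonal section induces the inverse. Hence the two projections induce the same map.

It follows that every positive-degree class of $X_r$ vanishes on the success domain of a null-homotopic map. By the product principle, $\mathcal L(X_r,2)$ exceeds the rational cup-length of $X_r$. For even $d,r$, that cup-length is at least $D/4+r/2-1$ (Anonymous, 2026, proof of Theorem 5.7). This is our only use of that computation.

If $\epsilon>2$, then $k\ge3$. For $m\ge\max(r,28)$, Theorem 5.3(ii) gives $\mathcal L\le D/9+10r/3+1<D/4$. □

### A.4 Multi-head attention

We use rational transfer: for a smooth action of a finite group on a manifold, pullback identifies the cohomology of the quotient with the invariant subring (Bredon, 1972, Chapter III).

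**Proof of Proposition 6.1.** Let $S(t)$ be spanned by $e_1,\dots,e_{r-1}$ and $e_r\cos t+e_{r+1}\sin t$. The loop $\gamma(t)=(\Pi_{S(t)},\Pi_{S(0)})$ has period $\pi$ and speed $\sqrt2$. The configurations

$$[\gamma(t+\pi/h),\dots,\gamma(t+h\pi/h)],\qquad0\le t\le\pi/h,$$

form a loop that stays within $\pi/\sqrt{2h}$ of its starting point.

Represent $w_1$ of the first column bundle by a map from $Y$ to a topological abelian group $K(\mathbb Z/2,1)$. Summing over heads defines a class on $\mathrm{SP}^hY$. The $h$ heads together traverse $\gamma$ once, so this class is nonzero on our loop. The loop is therefore not homotopic to the nearby constant loop. □

**Proof of Lemma 6.2.** Let $\alpha$ be a sum of classes of positive even degree on $Y$, with copies $\alpha_1,\dots,\alpha_h$ on $Y^h$. Expanding $\prod_i(\alpha_1-\alpha_i)=0$ gives

$$\sum_{c=0}^h(-1)^ce_c(\alpha_1,\dots,\alpha_h)\,\alpha_1^{h-c}=0.$$

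By transfer, this identity holds on $Y\times\mathrm{SP}^{h-1}Y$, with each $e_c$ pulled back from $\mathrm{SP}^hY$. Pull it back along $(z,g')$. The terms with $c\ge1$ vanish, leaving $(z^*\alpha)^h=0$. Polarization over $\mathbb Q$ gives the claim. □

**Proof of Theorem 6.3.**

**Step 1: The upper bound.** Apply each map $f_\ell$ of Proposition 5.2 to all $2h$ blocks, with $2h\delta=\epsilon^2/2-(k-1)$. The induced self-maps of $\mathrm{SP}^hY$ are null-homotopic.

Let $a_\ell,b_\ell$ now denote the sums over the blocks. Then $\sum b_\ell\le2hE$. Integrality gives $\sum a_\ell\le2hD$, and Cauchy-Schwarz gives $\sum a_\ell^2\le4h^2D$. If every map fails, then $a_\ell+2b_\ell\ge k$ for all $\ell$. As before, this forces both $Lk\le2h(D+2E)$ and $Lk^2\le4h^2D+8khE$.

**Step 2: Symmetric obstructions.** Let $T$ be a manifold and $y=(y_1,\dots,y_h):T\to Y^h$ a family of targets. Put

$$\mathcal N=\{(t,z)\in T\times Y^h:d_X([y(t)],[z])<\epsilon\}.$$

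Suppose $\Theta\in H^*(T\times Y^h)$ is invariant under permutations of $z$ and vanishes on $\mathcal N$. By transfer, it descends to $T\times\mathrm{SP}^hY$ and vanishes on $\mathcal N/\mathfrak S_h$.

For null-homotopic $g$, its pullback along $(\mathrm{id},g)$ is $\Theta|_{T\times\mathrm{pt}}$. This class therefore vanishes on $U_g$, and Lemma 3.4 gives

$$(\Theta|_{T\times\mathrm{pt}})^{\mathcal L}=0.\tag{5}$$

**Step 3: Separated heads.** Call the family *$s$-separated* if $\|y_i-y_{i'}\|^2\ge2s$ whenever $i\ne i'$. On $T\times Y^h$, set $\mathbf S=\bigoplus_i\operatorname{im}y_i$ and $\mathbf F=\bigoplus_a\operatorname{im}z_a$. Define $\Phi:\mathbf F\to\mathbf S$ by taking its $(i,a)$ block to be the orthogonal projection multiplied by

$$\max\big(0,\ s/2-\|y_i-z_a\|^2\big).$$

At a point of $\mathcal N$, relabel $z$ so that the numbers $\delta_i=\|y_i-z_i\|^2$ sum to less than $\epsilon^2$. If $\delta_i<s/2$, separation shows that $\Phi$ sends $\operatorname{im}z_i$ into $\operatorname{im}y_i$ by a positive multiple of the projection. Lemma 5.1, applied in rank $2r$, gives

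$$\operatorname{corank}\Phi\le\sum_{\delta_i<s/2}\frac{\delta_i}2+2r\,\#\{i:\delta_i\ge s/2\}.\tag{6}$$

If this is less than $2j$ throughout $\mathcal N$, then the invariant class $\Delta_j(\mathbf S-\mathbf F)$ vanishes there by Theorem 4.1(i). In that case (5) gives $\Delta_j(\mathbf S)^{\mathcal L}=0$.

**Step 4: Part (a).** Let $J$ be an orthogonal complex structure on $\mathbb R^d$. For $r$-planes $S,S'$, put $x=\operatorname{tr}(\Pi_S\Pi_{S'})$. Since $\Pi_SJ\Pi_S$ is skew, Cauchy-Schwarz gives

$$|\operatorname{tr}(\Pi_{S'}\Pi_SJ)|=|\operatorname{tr}((I-\Pi_S)\Pi_{S'}\Pi_SJ)|\le\sqrt{x(r-x)}.$$

Hence

$$\langle\Pi_Se^{\tau J},\Pi_{S'}\rangle\le x\cos\tau+|\sin\tau|\sqrt{x(r-x)}\le r(1+\cos\tau)/2,$$

and so $\|\Pi_Se^{\tau J}-\Pi_{S'}\|^2\ge2r\sin^2(\tau/2)$.

Let $q=\lceil\sqrt h\rceil$ and $R=e^{2\pi J/q}$. Choose $h$ distinct pairs $(u_i,v_i)\in(\mathbb Z/q)^2$. On $T=\mathrm{Gr}(r,d)^{2h}$, set $y_i=(\Pi_{S_i}R^{u_i},\Pi_{S_i'}R^{v_i})$.

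Since $q^2\le2h$, we have $r\sin^2(\pi/q)\ge4r/q^2\ge8$. The family is thus $8$-separated. For $\epsilon\le2$, every $\delta_i$ is below $4$, so (6) is less than $2$. Step 3 and Lemma 4.2, with $j=1$, give $\mathcal L>hrm/2$.

**Step 5: Part (b).** Note that $m\ge(h-1)r\ge h$. For $1\le s\le r$, define the $(s+h)\times(s+h)$ matrices $\Lambda_i=\sum_{a=1}^se_ae_{a+i}^\top$. They are rank-$s$ partial isometries with disjoint supports. The family

$$y_i=(\Pi_{S_i},\ \Pi_{S_i'}\oplus\Lambda_i),\qquad S_i\in\mathrm{Gr}(r,d),\quad S_i'\in\mathrm{Gr}(r-s,d-s-h),\tag{7}$$

is therefore $s$-separated.

Take $s=r$, so that $T=\mathrm{Gr}(r,d)^h$. Then (6) is at most $4\sum\delta_i<4\epsilon^2\le2j$. Step 3 and Lemma 4.2 prove (b).

**Step 6: Part (c).** On $T=\mathrm{Gr}(r,d)^2$, let every head be $(\Pi_S,\Pi_{S'})$. Write $F_a,F_a'$ for the column bundles of the two blocks of $z_a$.

At each point of $\mathcal N$, one of the $2h$ blocks has squared error below $4j$. By Lemma 5.1, Theorem 4.1(i), and the product principle, the invariant class

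$$\prod_{a=1}^h\Delta_j(S-F_a)\,\Delta_j(S'-F_a')$$

vanishes on $\mathcal N$. Now (5) gives $(\Delta_j(S)\Delta_j(S'))^{h\mathcal L}=0$. Lemma 4.2 and the Künneth theorem prove (c).

**Step 7: Part (d).** Use the family (7) with $s=24j$, and let $g$ be null-homotopic. Let $U_i\subset T$ be the open set where one head of $g(t)$ has squared distance less than $8j$ from $y_i(t)$, and all the others have squared distance greater than $8j$.

We claim that $U_g\subset\bigcup_iU_i$. Suppose $t\in U_g$ lies in no $U_i$, and label the heads $z_i$ of $g(t)$ as in Step 3. For each $i$ with $\delta_i<8j$, there is then an index $\sigma(i)\ne i$ with $\|z_{\sigma(i)}-y_i\|^2\le8j$.

Target heads are at least $\sqrt{48j}$ apart. So $\sigma$ is injective, and

$$\delta_{\sigma(i)}\ge(\sqrt{48}-\sqrt8)^2j>16j.$$

The pairs $\{i,\sigma(i)\}$ are thus disjoint, and each contributes at least $16j$ to $\sum\delta_i$. Every remaining index contributes at least $8j$. Hence $\sum\delta_i\ge8hj\ge\epsilon^2$, a contradiction.

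On $U_i$, the distinguished head splits off continuously, so $g=z+g'$ as in Lemma 6.2. For either column bundle of $z$, every product of $h$ positive-degree Pontryagin classes therefore vanishes.

The set $U_i$ is covered by two open sets, on each of which one block of $z$ has squared error below $4j$. By Lemma 5.1 and Theorem 4.1(ii), $\Delta_n(S_i)$ vanishes on the first and $\Delta_n(S_i')$ on the second. Consequently

$$\theta=\prod_{i=1}^h\Delta_n(S_i)\Delta_n(S_i')$$

vanishes on $U_g$. Lemma 3.4, Lemma 4.2, and the Künneth theorem prove (d). □

**Proof of Corollary 6.4.** If $\epsilon^2\ge h/2$, apply (c) with $j=\lceil\epsilon^2/8h\rceil\le3\epsilon^2/h$. This gives $\mathcal L\ge D/(12hj^2)$.

If $1\le\epsilon^2\le h/2$, take $j=\lceil2\epsilon^2\rceil\le\min(h,3\epsilon^2)$. When $2j\le m$, part (b) gives $\mathcal L\ge hD/(12j^2)$. When $2j>m$, the same inequality holds because its right side is below $hr/(3m)<1$. In all cases $\mathcal L\ge hD/(108\epsilon^4)$.

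In the stated limit, $j=\lceil\epsilon^2/8h\rceil$ satisfies $h\ll j\ll r\le m$. Part (d) gives

$$\mathcal L\ge(1-o(1))\frac D{4j^2}=(16-o(1))\frac{h^2D}{\epsilon^4}.$$

The upper bound is $(1+o(1))\,4h^2D/k^2$, which has the same leading term. □
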